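# Gaussian Multiple Access and Interference Channels with No-Signaling Transmitters: Capacity Theorems and a Sharp Factor-$e$ Limit for Multiple Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian channels whose transmitters, but not whose receivers, share arbitrary no-signaling correlations. We determine the sum capacity of the $K$-user multiple access channel (MAC) with equal powers, and the capacity regions of the two-user MAC and of the two-user interference channel with cross gains $a,b\ge1$. We also determine the two-user sum capacity in a weak-interference regime, which for the symmetric channel includes $|a|+a^2P\le1$. On these channels, unlimited entanglement falls strictly short of the no-signaling sum capacity, except where uncorrelated inputs are optimal. For every Gaussian MAC, with any number of users and antennas and with i.i.d. fading known only at the receiver, no-signaling and hence quantum cooperation is worth at most a factor $e$ in power. For no-signaling cooperation this constant is best possible.

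## I. Introduction

Separated transmitters that cannot communicate may still coordinate their signals through a resource shared in advance. Shared randomness leaves the capacity region of a multiple access channel (MAC) or an interference channel (IC) unchanged. Entanglement and no-signaling boxes can enlarge it [2]–[6].

The standard examples are built from nonlocal games. Nam et al. [1] identified a broad class of such channels, on which a perfect strategy for the game removes the interference and attains an entropy upper bound. They asked what happens on physical models such as Gaussian fading channels, and how the size of the gain can be computed. They also explained why their converse does not separate quantum from no-signaling cooperation. For general channels with entangled transmitters, inner and outer bounds are known, as is a regularized formula for the MAC [5], [6].

In this work, we obtain three kinds of results for Gaussian channels.

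1. **Exact capacities.** We determine the no-signaling sum capacity of the equal-power $K$-user MAC. For the two-user IC, we determine the capacity region when both cross gains are at least one, and the sum capacity in a weak-interference regime (Theorems 1–3).
2. **A universal limit.** Full cooperation among $K$ equal-power transmitters multiplies the received power by $K$. No-signaling cooperation on a Gaussian MAC is never worth more than a factor $e$, or about $4.34$ dB, even with multiple antennas and i.i.d. fading known only at the receiver. No smaller constant works (Theorem 4).
3. **A quantum versus no-signaling separation.** In Theorems 1–3, the quantum sum capacity is strictly below the no-signaling one whenever the optimal inputs are correlated (Theorem 5).

To our knowledge, these are the first Gaussian capacity theorems for transmitter-only no-signaling cooperation in regimes where it helps. Our results on quantum cooperation are upper bounds, and we do not determine the quantum capacities.

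Several ingredients come from earlier work. Selecting jointly typical codewords from lists is Marton's idea (see [18]). Noorzad, Effros, and Langberg [10] used it for a MAC whose encoders communicate through a facilitator. Here the selection must be made by an exactly no-signaling box. Our converse is related to dependence-balance bounds [11], [12] and to auxiliary receivers [13]. It adds just enough noise to make the inputs conditionally independent, a device Ozarow used for multiple descriptions [14]. One case of Theorem 3 also uses the genie of the noisy-interference results [15]–[17].

Fawzi and Fermé [7] and Yao and Jafar [8] study a different model, in which the receiver also has access to the box. Yao and Jafar [9] obtain exponentially large gains from entanglement on discrete MACs whose transmitters observe channel states. Our transmitters observe only their messages.

Section II gives the model. Section III states the results and then proves the converses, the achievability, and the separation. Section IV discusses what remains open.

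## II. System Model and Preliminaries

*Notation:* Logarithms are natural, $[K]=\{1,\dots,K\}$, and $\mathsf C(x)=\frac12\log(1+x)$. The subscripts $-k$ and $-S$ denote complements in $[K]$. The symbol $\preceq$ is the positive semidefinite order, and $\mathbf 1$ is the all-ones vector.

### A. Gaussian channels

All signals are real, and all channel noises are standard Gaussian and i.i.d. over time. Every codeword of user $k$ satisfies $\|x_k^n\|^2\le nP_k$, where $P_k>0$. The MAC with $K\ge2$ users is
$$Y=X_1+\dots+X_K+Z. \tag{1}$$
The two-user IC is
$$Y_k=h_k^{\mathsf T}X+Z_k,\qquad h_1=(1,a)^{\mathsf T},\quad h_2=(b,1)^{\mathsf T}. \tag{2}$$
The vector fading MAC is
$$Y=\sum_{k}H_kX_k+Z. \tag{3}$$
In (3), the tuple of matrices $H=(H_k)$ is i.i.d. over time, has finite second moments, is independent of the messages, inputs, and noise, and is known only at the receiver.

Without cooperation, (1) has sum capacity $\mathsf C(\sum_kP_k)$. On (2), time division with power control achieves the sum rate $\mathsf C(P_1+P_2)$ [18].

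### B. Communication with transmitter cooperation

The messages $M_k$ are independent and uniform. As in [1], a code consists of an encoder $P_{X_{[K]}^n|M_{[K]}}$ and ordinary decoders, and its average error probability must vanish.

**Definition 1.** An encoder is

- *classical* (C) if it is a mixture of local encoding functions;
- *quantum* (Q) if each $X_k^n$ is the outcome of a measurement, chosen according to $M_k$, on the $k$-th tensor factor of a shared state;
- *no-signaling* (NS) if, for every $k$, the law of $X_{-k}^n$ given $M_{[K]}=m$ does not depend on $m_k$.

For $r\in\{\mathrm C,\mathrm Q,\mathrm{NS}\}$, we write $\mathcal C^r$ for the capacity region and $\mathcal C_s^r$ for the sum capacity. Then $\mathcal C^{\mathrm C}\subseteq\mathcal C^{\mathrm Q}\subseteq\mathcal C^{\mathrm{NS}}$.

Locally rounding the codewords or truncating the state changes the error probability arbitrarily little. We may therefore assume that each code has finitely many codewords and a finite-dimensional state. There is no bound on the dimension.

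Put $T_k=(M_k,X_k^n)$. The only consequence of no-signaling that our converses use is
$$M_k\ \text{ is independent of }\ T_{-k}. \tag{4}$$

**Remark 1.** Definition 1 uses the usual multipartite no-signaling condition. The condition displayed in [1] constrains only single-user marginals. The two agree for $K=2$. For $K\ge3$, our converses rely on the usual, stronger condition.

### C. Gaussian inputs and observations

For a $K\times K$ matrix $\Phi\succeq0$, let $O_\Phi=\Phi^{1/2}X+N$, with $N$ standard Gaussian. Call two observations of $X$ equivalent if each can be simulated from the other. Passing to sufficient statistics gives three facts:

- $h^{\mathsf T}X+Z$ is equivalent to $O_{hh^{\mathsf T}}$.
- Given $X_{-k}$, the observation $O_\Phi$ is equivalent to $\sqrt{\Phi_{kk}}X_k+Z$.
- If $\Phi\preceq\Psi$, then $O_\Psi$ is equivalent to the pair $(O_\Phi,O_{\Psi-\Phi})$ with independent noises. We always realize it as this pair.

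For $\Sigma\succeq0$, define
$$L(\Phi)=\tfrac12\log\det(I+\Sigma\Phi),\qquad v_k=\inf_{c:\,c_k=1}c^{\mathsf T}\Sigma c,$$
and for $\Sigma\succ0$ define $\Delta=\frac12\log(\det\Sigma/\prod_kv_k)$. If $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, then
$$L(\Phi)=I(X;O_\Phi),\qquad v_k=\frac1{(\Sigma^{-1})_{kk}}=\operatorname{Var}(X_k|X_{-k}),\qquad \Delta=h(X)-\sum_kh(X_k|X_{-k}).$$

**Lemma 1.**

(a) If $\Sigma\succ0$, then $L(\Phi)\le\Delta+\sum_k\mathsf C(\Phi_{kk}v_k)$, with equality when $\Sigma^{-1}+\Phi$ is diagonal.

(b) If $\Phi\preceq\Psi$, then $L(\Psi)-L(\Phi)$ is concave and nondecreasing in $\Sigma$. So is $v_k$.

*Proof.* For (a), apply Hadamard's inequality to the last factor of $\det(I+\Sigma\Phi)=\det\Sigma\,\det(\Sigma^{-1}+\Phi)$.

For (b), let $E$ be the error covariance of the best linear estimate of $X$ from $O_\Phi$. It is a minimum of affine nondecreasing functions of $\Sigma$, so it is concave and nondecreasing. The same holds for $v_k$. The claim follows from
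$$L(\Psi)-L(\Phi)=\tfrac12\log\det\!\big(I+(\Psi-\Phi)^{1/2}E(\Psi-\Phi)^{1/2}\big).\qquad\blacksquare$$

Suppose that $K=2$ or that all powers are equal. Let $\Sigma_\rho$ have diagonal entries $P_k$ and off-diagonal entries $\rho\sqrt{P_jP_k}$. For $-1/(K-1)<\rho<1$, every off-diagonal entry of $\Sigma_\rho^{-1}$ equals $-\omega(\rho)$, and
$$\omega(\rho)=\frac{\rho}{\sqrt{P_1P_2}\,(1-\rho)(1+(K-1)\rho)},\qquad v_k(\rho)=P_k\frac{(1-\rho)(1+(K-1)\rho)}{1+(K-2)\rho},$$
$$\Delta(\rho)=\frac12\log\frac{(1+(K-2)\rho)^K}{(1-\rho)(1+(K-1)\rho)^{K-1}}. \tag{5}$$
On $[0,1)$, the function $v_k$ is strictly decreasing and $\omega$ increases from $0$ to $\infty$. Define $\rho_1$ by $\omega(\rho_1)=1$. Note that $\Delta(\rho)=O(\rho^2)$ near zero.

For the IC, put $V_k(\rho)=h_k^{\mathsf T}\Sigma_\rho h_k$, that is,
$$V_1=P_1+a^2P_2+2a\rho\sqrt{P_1P_2},\qquad V_2=b^2P_1+P_2+2b\rho\sqrt{P_1P_2}.$$

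## III. Main Results

### A. Capacity theorems

**Theorem 1.** For the MAC (1) with $P_1=\dots=P_K=P$,
$$\mathcal C_s^{\mathrm{NS}}=\max_{0\le\rho<1}\Big\{\mathsf C\big(KP(1+(K-1)\rho)\big)-\Delta(\rho)\Big\}. \tag{6}$$

The expression in braces has positive slope at $\rho=0$, so (6) always exceeds the classical sum capacity. Correlation raises the received power, and $\Delta$ is the exact rate cost of creating it without signaling.

**Theorem 2.** For the IC (2) with $a,b\ge1$, the region $\mathcal C^{\mathrm{NS}}$ is the union over $\rho\in[0,\rho_1]$ of the nonnegative rate pairs satisfying
$$\begin{aligned}R_k&\le\mathsf C\big(P_k(1-\rho^2)\big),\qquad k=1,2,\\ R_1+R_2&\le\min_k\mathsf C\big(V_k(\rho)\big)+\tfrac12\log(1-\rho^2).\end{aligned} \tag{7}$$
With $a=b=1$, this is also the region of the two-user MAC with arbitrary powers.

For the MAC, the inequalities (7) are those of Ozarow's feedback region (see [18]), with $I(X_1;X_2)$ subtracted from the sum-rate bound.

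**Theorem 3.** For the IC (2), let $\rho^*$ maximize
$$\Lambda(\rho)=\mathsf C(V_1)+\mathsf C(V_2)-\mathsf C(a^2v_2)-\mathsf C(b^2v_1)+\log(1-\rho^2)$$
over $(-1,1)$. Then $\mathcal C_s^{\mathrm{NS}}=\Lambda(\rho^*)$ in each of the following cases:

1. $a=b\ne0$, $P_1=P_2=P$, and $|a|+a^2P\le1$.
2. $a,b>0$ and $ab\max(a,b)<\omega(\rho^*)\le\min(a,b)$.
3. $|a|$ and $|b|$ are below a positive threshold depending only on $P_1,P_2$.

The classical symmetric noisy-interference condition of [15]–[17] is $|a|(1+a^2P)\le\frac12$; see [19] for recent work on that regime. At low power, case 1 reaches cross gains arbitrarily close to one.

For the next theorem, define
$$\varphi(x)=\begin{cases}x/2,&0\le x\le1,\\ \frac12\log(ex),&x\ge1.\end{cases}$$

**Theorem 4.** For the MAC (3) and every $R_{[K]}\in\mathcal C^{\mathrm{NS}}$, there are matrices $Q_k\succeq0$ with $\operatorname{tr}Q_k\le P_k$ such that
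$$\sum_{k\in S}R_k\le\mathbb E\operatorname{tr}\varphi\Big(\sum_{k\in S}H_kQ_kH_k^{\mathsf T}\Big)\qquad\text{for all }S\subseteq[K]. \tag{8}$$
Consequently,
$$\mathcal C^{\mathrm Q}(P_1,\dots,P_K)\subseteq\mathcal C^{\mathrm{NS}}(P_1,\dots,P_K)\subseteq\mathcal C^{\mathrm C}(eP_1,\dots,eP_K). \tag{9}$$
If $e$ is replaced by any smaller constant, the last inclusion fails for some channel of the form (1).

**Theorem 5.** We have $\mathcal C_s^{\mathrm Q}<\mathcal C_s^{\mathrm{NS}}$

- for every channel in Theorem 1;
- for every channel in Theorem 2, unless both $a^2\ge1+P_1$ and $b^2\ge1+P_2$;
- for every channel in Theorem 3 with $\rho^*\ne0$, which includes cases 1 and 2.

The exception in the second item is very strong interference. There, classical codes already attain the interference-free rates.

### B. Examples

**Example 1 (Two-user MAC).** For $P_1=P_2=1$, no-signaling cooperation raises the sum capacity from about $0.792$ to $0.857$ bits. At high equal powers, it is worth a power factor tending to $\max_\rho(1+\rho)(1-\rho^2)=32/27$.

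**Example 2 (Many users).** Give each user power $\bar P/K$. Fix $u\in(0,1]$ and choose $\rho$ so that $1+(K-1)\rho=1/u$. As $K\to\infty$, the expression in (6) tends to
$$\tfrac12\big[\log(u+\bar P)+1-u\big].$$
Its supremum over $u$ is $\varphi(\bar P)$. Together with (8), this gives
$$\lim_{K\to\infty}\mathcal C_s^{\mathrm{NS}}=\varphi(\bar P). \tag{10}$$
For $\bar P\le1$, the limit is $\bar P/2$. This is what the users would achieve in the limit if each had a private channel.

**Example 3 (Symmetric IC).** For $a=b=\frac12$ and $P_1=P_2=2$, Theorem 3 gives $\rho^*\approx0.316$ and a sum capacity of about $1.359$ bits. Independent Gaussian inputs with interference treated as noise give about $1.222$ bits.

**Remark 2.** Theorem 1 also gives bounds for unequal powers with total $\bar P$. Let $c_l$ be the sum capacity for $l$ users of power $\bar P/l$, and put $l_0=\lfloor\bar P/\max_kP_k\rfloor$. Then $c_{l_0}\le\mathcal C_s^{\mathrm{NS}}\le c_K$. For the upper bound, time-share a code over all permutations of the users. For the lower bound, write the vector $(l_0P_k/\bar P)_k$ as a convex combination of indicators of $l_0$-element sets, and time-share among those sets.

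### C. Converse

Every point of $\mathcal C^{\mathrm{NS}}$ is the limit of the rates of a sequence of codes with $n\to\infty$ and vanishing error. Fix such a sequence for (1) or (2). After passing to a subsequence, the matrices $\big(\frac1n\mathbb E\langle X_j^n,X_k^n\rangle\big)_{j,k}$ converge to some $\Sigma^\circ$. We evaluate $L$ and $v_k$ at any $\Sigma\succeq\Sigma^\circ$, and write $\lesssim$ for inequality up to $o(1)$.

For $K=2$, raising the diagonal of $\Sigma^\circ$ shows that $\Sigma^\circ\preceq\Sigma_\rho$ for some $\rho\in[-1,1]$. For the equal-power MAC, first time-share each code over all $K!$ permutations of the users. This preserves the sum rate and the type of cooperation, and it makes $\Sigma^\circ$ permutation invariant. Again $\Sigma^\circ\preceq\Sigma_\rho$ for some $\rho$. In both cases we call $\rho$ the *correlation of the sequence*.

With $U_k^n=\sqrt s\,X_k^n+Z^n$, define
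$$F_k(s)=\tfrac1nI(X_k^n;U_k^n|T_{-k}),\qquad G_k(s)=\tfrac1nI(M_k;U_k^n|T_{-k}).$$

**Lemma 2.** For $s\ge0$ and $0\preceq\Phi\preceq\Psi$,
$$R_k\lesssim G_k(1),\qquad G_k(s)\le F_k(s)\lesssim\mathsf C(sv_k), \tag{11}$$
$$\tfrac1nI(X^n;O_\Psi^n|O_\Phi^n)\lesssim L(\Psi)-L(\Phi). \tag{12}$$
Moreover, if $s>0$ and $F_k(s)\ge\mathsf C(sw)$, then $F_k(t)\ge\mathsf C(tw)$ for all $t\in[0,s]$.

*Proof.* Give $T_{-k}$ to the receiver of $M_k$. Fano's inequality and (4) then give $R_k\lesssim G_k(1)$. Data processing gives $G_k\le F_k$.

To bound $F_k$, subtract the best linear estimate of $X_k$ from $X_{-k}$ at each time, and use the Gaussian maximum-entropy bound. The same argument, with the linear estimate of $X$ from $O_\Phi$, gives (12).

Finally, the conditional entropy power inequality [18] gives
$$e^{2F_k(t)}\ge\frac ts\,e^{2F_k(s)}+1-\frac ts\ge1+tw.\qquad\blacksquare$$

The main step splits the output into a noisier observation and a remainder. We apply no-signaling to the first part and the power constraint to the second.

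**Proposition 1.** For the MAC (1), with $V=\mathbf 1^{\mathsf T}\Sigma\mathbf 1$ and any $s\in[0,1]$,
$$\sum_kR_k\lesssim\mathsf C(V)-\mathsf C(sV)+\sum_kG_k(s). \tag{13}$$
For the IC (2), let $\{j,k\}=\{1,2\}$, $0\preceq\Phi\preceq\Psi$, and $h_kh_k^{\mathsf T}\preceq\Psi$. Then
$$R_k\lesssim L(\Psi)-L(\Phi)-F_j(\Psi_{jj})+F_j(\Phi_{jj})+G_k(\Phi_{kk}). \tag{14}$$

*Proof.* For the MAC, take $\Psi=\mathbf 1\mathbf 1^{\mathsf T}$ and $\Phi=s\Psi$. Then
$$I(M_{[K]};Y^n)\le I(M_{[K]};O_\Phi^n)+I(X^n;O_\Psi^n|O_\Phi^n).$$
By the chain rule and (4),
$$I(M_{[K]};O_\Phi^n)\le\sum_kI(M_k;O_\Phi^n,T_{-k})=\sum_kI(M_k;O_\Phi^n|T_{-k})=n\sum_kG_k(s). \tag{15}$$
Fano's inequality and (12) give (13).

For the IC,
$$I(M_k;Y_k^n)\le I(M_k;O_\Psi^n)\le I(M_k;O_\Phi^n)+I(T_k;O_\Psi^n|O_\Phi^n).$$
By (4), the first term is at most $nG_k(\Phi_{kk})$. The second equals
$$I(X^n;O_\Psi^n|O_\Phi^n)-I(X_j^n;O_\Psi^n|O_\Phi^n,T_k).$$
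The subtracted term is $n[F_j(\Psi_{jj})-F_j(\Phi_{jj})]$. Fano's inequality and (12) give (14). $\blacksquare$

*Converse for Theorem 1.* Let $\Theta(\rho)$ be the expression in braces in (6), and let $\rho$ be the correlation of the sequence. We choose $s$ in (13) according to $\rho$ and apply (11).

- If $\rho\le0$, take $s=0$. The sum rate is at most $\Theta(0)$.
- If $0<\rho\le\rho_1$, take $s=\omega(\rho)$. Then $\Sigma_\rho^{-1}+s\mathbf 1\mathbf 1^{\mathsf T}$ is diagonal, so Lemma 1(a) gives $\mathsf C(sV)-\sum_k\mathsf C(sv_k)=\Delta(\rho)$. The sum rate is at most $\Theta(\rho)$.
- If $\rho>\rho_1$, take $s=1$. The sum rate is at most $K\mathsf C(v_1(\rho))<K\mathsf C(v_1(\rho_1))=\Theta(\rho_1)$, where the equality is the preceding identity at $\rho_1$. $\blacksquare$

*Converse for Theorem 2.* The individual bounds are (11). In (14), take $k=1$, $\Psi=h_1h_1^{\mathsf T}$, and $\Phi=s\Psi$. Adding $R_2\lesssim F_2(1)\le F_2(a^2)$ gives
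$$R_1+R_2\lesssim\mathsf C(V_1)-\mathsf C(sV_1)+G_1(s)+F_2(sa^2). \tag{16}$$
The analogous bound holds for receiver 2.

If $\rho\le0$, take $s=0$. The rates then satisfy (7) with correlation zero.

If $0<\rho\le\rho_1$, take $s=\omega(\rho)/a\le1$. Then $\Sigma_\rho^{-1}+\Phi$ is diagonal, and (11) and Lemma 1(a) bound (16) by $\mathsf C(V_1)-\Delta(\rho)$. Receiver 2 is treated with $s=\omega(\rho)/b$. This gives (7).

If $\rho>\rho_1$, the rates satisfy the individual bounds in (7) at $\rho_1$. At that point the sum bound is redundant. Indeed, $\omega=1$ and $a\ge1$ give
$$\begin{aligned}e^{2(\mathsf C(V_1)-\Delta)}&=v_1v_2\det(\Sigma_{\rho_1}^{-1}+h_1h_1^{\mathsf T})\\&=(1+v_1)(1+a^2v_2)-(a-1)^2v_1v_2\ \ge\ (1+v_1)(1+v_2),\end{aligned}$$
and likewise for receiver 2. For the MAC, the same proof applies with $Y_1=Y_2=Y$. $\blacksquare$

*Converse for Theorem 3.* Write $\omega=\omega(\rho^*)$, and let $j$ denote the user other than $k$. Suppose that for $k=1,2$ there are matrices $0\preceq\Phi^k\preceq\Psi^k$, with $h_kh_k^{\mathsf T}\preceq\Psi^k$, such that
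$$\Phi^k_{12}=\omega,\qquad I(X_k;O_{\Psi^k})=I(X_k;Y_k),\qquad\Psi^j_{kk}<\Phi^k_{kk}. \tag{17}$$
Here the mutual informations are evaluated at $X\sim\mathcal N(0,\Sigma_{\rho^*})$. We first show that (17) implies the converse, and then construct the matrices.

Put $s_k=\Phi^k_{kk}$ and $t_k=\Psi^j_{kk}$, and define $w_k$ by $G_k(s_k)=\mathsf C(s_kw_k)$. The function $w\mapsto\mathsf C(s_kw)-\mathsf C(t_kw)$ is concave and strictly increasing. Lemma 2 therefore gives
$$G_k(s_k)-F_k(t_k)\le\mathsf C(s_kw_k)-\mathsf C(t_kw_k)\lesssim\mathsf C(s_kv_k)-\mathsf C(t_kv_k). \tag{18}$$
Add (14) for the two users and apply (18) and (11). At the correlation $\rho$ of the sequence, we obtain $R_1+R_2\le B(\rho):=B_1(\rho)+B_2(\rho)$, where
$$B_k=L(\Psi^k)-L(\Phi^k)-\mathsf C(\Psi^k_{jj}v_j)+\mathsf C(\Phi^k_{jj}v_j)+\mathsf C(s_kv_k).$$
Group the terms of $B$ as in (18). By Lemma 1(b) and $v_k=P_k(1-\rho^2)$, the function $B$ is strictly concave on $[-1,1]$.

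For $X\sim\mathcal N(0,\Sigma_\rho)$ with $|\rho|<1$, Lemma 1(a) and data processing give
$$B_k(\rho)\ge I(X_k;O_{\Psi^k})-\Delta(\rho)\ge I(X_k;Y_k)-\Delta(\rho). \tag{19}$$
The right sides sum to $\Lambda(\rho)$. By (17), both inequalities are equalities at $\rho^*$. Hence $B'(\rho^*)=\Lambda'(\rho^*)=0$. Thus $\rho^*$ is the unique maximizer of $B$, and $R_1+R_2\le\Lambda(\rho^*)$.

It remains to verify (17).

*Case 2.* Take $\Psi^k=h_kh_k^{\mathsf T}$, $\Phi^1=(\omega/a)\Psi^1$, and $\Phi^2=(\omega/b)\Psi^2$. The required conditions are exactly the assumed bounds on $\omega$.

*Case 1.* Changing the signs of $X_2$ and $Y_2$ if necessary, assume $a>0$. Write $v$ and $V$ for the common values of $v_k$ and $V_k$ at $\rho^*$. The equation $\Lambda'(\rho^*)=0$ reads
$$\frac a\omega=\frac{1+V}{1+a^2v}=1+\frac{P(1+a\rho^*)^2}{1+a^2v}.$$
Therefore $0<\omega\le a$ and $\rho^*=\omega v\le av$. It follows that
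$$a/\omega\le1+P(1+a\rho^*)<1+P(1+a)\le a^{-2},$$
where the last step uses $a^2P\le1-a$. So case 2 applies.

*Case 3.* As $(a,b)\to0$, the function $\Lambda(\rho)-\log(1-\rho^2)$ converges uniformly to a constant. Hence $\rho^*\to0$ and $\omega\to0$. Let $e_1,e_2$ be the coordinate vectors, and let $u_k$ be $(\Sigma_{\rho^*}^{-1}+h_kh_k^{\mathsf T})e_j$, scaled to have $j$-th entry one. Take
$$\Psi^k=h_kh_k^{\mathsf T}+\tfrac14u_ku_k^{\mathsf T},\qquad\Phi^k=\tfrac12(e_k+2\omega e_j)(e_k+2\omega e_j)^{\mathsf T}.$$
Given $Y_k$, the covariance of $X$ is $(\Sigma_{\rho^*}^{-1}+h_kh_k^{\mathsf T})^{-1}$. So $X_k$ and $u_k^{\mathsf T}X$ are conditionally independent, which gives the middle condition in (17). In the limit,
$$\Psi^k\to e_ke_k^{\mathsf T}+\tfrac14e_je_j^{\mathsf T},\qquad \Phi^k\to\tfrac12e_ke_k^{\mathsf T}.$$
The remaining conditions therefore hold for small $|a|$ and $|b|$. $\blacksquare$

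*Proof of Theorem 4.* For a given code, let $Q_k$ be the time-averaged second-moment matrix of $X_k$. Fix $S$ and put $A=\sum_{k\in S}H_kQ_kH_k^{\mathsf T}$. Let $\Gamma$ be obtained from $A$ by raising every eigenvalue below one to one. At each time, set $J=Y+Z'$, where $Z'\sim\mathcal N(0,\Gamma-I)$ is fresh noise given $H$.

Condition all mutual informations below on $H^n$. Then
$$I(M_S;Y^n|T_{-S})\le I(M_S;J^n|T_{-S})+I(M_S;Z'^n|J^n,T_{-S}).$$
The last term is at most
$$I(Z'^n;J^n,T_{[K]})=I(Z'^n;Z^n+Z'^n)=\tfrac n2\,\mathbb E\log\det\Gamma.$$
As in (15), the first term is at most $\sum_{k\in S}I(M_k;J^n|T_{-k})$. Bound each summand by the relative entropy to the output law with $X_k=0$. This gives
$$I(M_S;J^n|T_{-S})\le\tfrac n2\sum_{k\in S}\mathbb E\operatorname{tr}(\Gamma^{-1}H_kQ_kH_k^{\mathsf T})=\tfrac n2\,\mathbb E\operatorname{tr}(\Gamma^{-1}A).$$
The two bounds add up to $n\,\mathbb E\operatorname{tr}\varphi(A)$. By (4) and the chain rule, $M_S$ is independent of $T_{-S}$. Fano's inequality, along a subsequence on which the $Q_k$ converge, now gives (8).

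We have $\varphi(x)\le\mathsf C(ex)$ for all $x\ge0$, since $e^x\le1+ex$ on $[0,1]$. So (8) places the rates in the region achieved by independent inputs $\mathcal N(0,eQ_k)$ [18]. This proves (9).

If $c<e$, then $\varphi(\bar P)>\mathsf C(c\bar P)$ for large $\bar P$. Sharpness thus follows from (10), whose lower bound uses the achievability proved next. $\blacksquare$

### D. Achievability

Each message is assigned a list of codewords, and the box picks a jointly typical tuple from the lists. A uniform choice among such tuples is only approximately no-signaling. We correct it exactly.

**Proposition 2.** Consider (1) or (2), and let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ and $\Sigma_{kk}\le P_k$. Assign to each receiver a set $D$ of users that contains its intended users. A nonnegative rate tuple is NS-achievable if, for every receiver with output $Y$ and every nonempty $S\subseteq D$,
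$$\sum_{k\in S}R_k<\sum_{k\in S}h(X_k|X_{-k})-h(X_S|Y,X_{D\setminus S}). \tag{20}$$

*Proof.* *Step 1: finite alphabets.* The right side of (20) equals
$$D_{\mathrm{KL}}\Big(P_{X_DY}\,\Big\|\,\prod_{k\in S}P_{X_k}\times P_{X_{D\setminus S}Y}\Big)-\sum_{k\in S}I(X_k;X_{-k}).$$
Round the inputs toward zero on a fine finite grid, and quantize the outputs finely. The divergence is lower semicontinuous under convergence in law, and the subtracted terms can only decrease. So (20) persists, with Shannon entropies.

After a small perturbation, the input law is a rational type whose second moments are below the $P_k$. Let $\mathcal T_A$ be the length-$n$ type class of its marginal on $A\subseteq[K]$.

*Step 2: lists.* Fix a small $\delta>0$. For each $k$ and each message $m_k$, draw
$$N_k=\lceil e^{n(I(X_k;X_{-k})+\delta)}\rceil$$
codewords $x_k(m_k,i)$ uniformly from $\mathcal T_k$, all independently. Let $w$ be the density of the uniform law on $\mathcal T_{[K]}$ with respect to the uniform law on $\prod_k\mathcal T_k$.

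On functions on $\prod_k\mathcal T_k$, let $\bar E_k$ average the $k$-th argument over $\mathcal T_k$. Let $E_k$ average it over the list of $m_k$. Operators with different indices commute, and a set subscript denotes a product.

Call the codebook *good* if, for all $S$, all $k\notin S$, and all $m_k$,
$$(1-\epsilon)\bar E_k\bar E_Sw\le E_k\bar E_Sw\le(1+\epsilon)\bar E_k\bar E_Sw\quad\text{pointwise}. \tag{21}$$
With $A=[K]\setminus S$, the function $\bar E_Sw$ is a multiple of the indicator of $\mathcal T_A$. If $x_{A\setminus k}\notin\mathcal T_{A\setminus k}$, all terms of (21) vanish. Otherwise, the middle term is a scaled binomial count, with $N_k$ trials and success probability $e^{-nI(X_k;X_{A\setminus k})+o(n)}$. The mean count is at least $e^{n\delta/2}$ for large $n$.

There are only exponentially many conditions. By the Chernoff bound, for each fixed $\epsilon>0$ the codebook is good except with doubly exponentially small probability.

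*Step 3: the box.* Fix $\eta\in(0,1)$. For a message tuple $m$, define
$$W_m=\prod_k\big[(1-\eta)(\mathrm{Id}-E_k)+\bar E_k\big]\,w.$$
The box selects the indices $i=(i_1,\dots,i_K)$ with probability $W_m(x(m,i))/\prod_kN_k$.

We have $E_k[(1-\eta)(\mathrm{Id}-E_k)+\bar E_k]=\bar E_k$. So summing over $i_k$ removes all dependence on $m_k$, and the total mass is $\bar E_{[K]}w=1$. The box is therefore exactly no-signaling, provided that $W_m\ge0$.

To check this, expand
$$W_m=\sum_{S\subseteq[K]}(1-\eta)^{K-|S|}\prod_{k\in S}\big[\bar E_k-(1-\eta)E_k\big]w.$$
For a good codebook and $S'\subseteq S$, repeated use of (21) puts $E_{S'}\bar E_{S\setminus S'}w$ between $(1-\epsilon)^K\bar E_Sw$ and $(1+\epsilon)^K\bar E_Sw$. Hence
$$\prod_{k\in S}\big[\bar E_k-(1-\eta)E_k\big]w\ge\Big(\eta^{|S|}-2^K\big[(1+\epsilon)^K-1\big]\Big)\bar E_Sw\ge0$$
once $\epsilon$ is small in terms of $\eta$ and $K$. Keeping only the term $S=\emptyset$ gives
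$$W_m\ge(1-\eta)^Kw. \tag{22}$$

*Step 4: decoding.* Each receiver looks for the unique indices $(m_k,i_k)_{k\in D}$ whose codewords are jointly typical with its output. Let $\Xi$ be the average over all $(m,i)$ of
$$w(x(m,i))\,\Pr[\text{all receivers are correct}\mid x(m,i)\text{ is sent}].$$
By (22), a good codebook has success probability at least $(1-\eta)^K\Xi$.

The expectation of $\Xi$ over codebooks is the success probability of a simpler experiment. In it, the transmitted tuple is uniform on $\mathcal T_{[K]}$ and all other codewords remain independent. The true tuple is then typical with probability tending to one. A tuple that is wrong exactly on $S$ is typical with probability at most
$$\exp\Big(-n\Big[\sum_{k\in S}H(X_k)-H(X_S|Y,X_{D\setminus S})-\delta\Big]\Big),$$
for a sufficiently tight typicality test. The number of such tuples is at most $\exp\big(n\sum_{k\in S}[R_k+I(X_k;X_{-k})+\delta]+o(n)\big)$. By (20), $\mathbb E\Xi\to1$ for small $\delta$.

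Since $\Xi\le\max w\le e^{O(n)}$, codebooks that are not good contribute $o(1)$ to $\mathbb E\Xi$. Some good codebook therefore has $\Xi\ge1-o(1)$. Finally, let $\eta\to0$ slowly. $\blacksquare$

*Achievability for Theorem 1.* Take $\Sigma=\Sigma_\rho$ at a maximizer of (6), and $D=[K]$. The right side of (20) is a function $f(|S|)$ with $f(0)=0$ and $f(K)=\Theta(\rho)$. Since
$$h(X_S|Y,X_{-S})=h(X|Y)-h(X_{-S}|Y),$$
submodularity of entropy makes $f$ concave. Thus $f(l)/l\ge f(K)/K$, and every common rate below $\Theta(\rho)/K$ satisfies (20).

*Achievability for Theorem 2.* Let both receivers decode both users. Since $a,b\ge1$, the conditions (20) reduce to the strict form of (7). All right sides are positive for $\rho\in[0,\rho_1]$, so taking the closure gives the region.

*Achievability for Theorem 3.* Let each receiver decode only its own user. Then (20) reads $R_k<I(X_k;Y_k)-\Delta(\rho^*)$. By (19), the right side equals
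$$B_k(\rho^*)=I(X_k;O_{\Psi^k}|O_{\Phi^k})+\mathsf C(s_kv_k)>0.$$
These two values add up to $\Lambda(\rho^*)$. $\blacksquare$

### E. Separating quantum from no-signaling cooperation

An optimal code must asymptotically attain the bound on some $G_k$ in (11). We show that a quantum code with correlated inputs can do so only if all other users have rate zero.

We use the following refinement of the Golden–Thompson inequality [20]: for Hermitian matrices $A$ and $A'$,
$$\operatorname{tr}e^{A+A'}\le\operatorname{tr}\big[(e^{A/2}e^{A'/2})^2\big]. \tag{23}$$

**Proposition 3.** Suppose that the code sequence in Section III-C is quantum. Let $\Sigma\succ0$ satisfy $\Sigma\succeq\Sigma^\circ$, and let $s>0$. If $G_k(s)\to\mathsf C(sv_k)$, then $R_j=0$ for every $j\ne k$ with $(\Sigma^{-1})_{kj}\ne0$.

*Proof.* Give a purifying system to one transmitter, so that the shared state on $\mathsf B_1\cdots\mathsf B_K$ is pure.

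*Step 1: quantum side information.* For every user $l$, the tuple $T_{-l}$ is produced from the unmeasured systems $\mathsf B_{-l}$, which are independent of $M_l$. Data processing and strong subadditivity give, for every $t\ge0$ and $U_l^n=\sqrt t\,X_l^n+Z^n$,
$$G_l(t)\le\tfrac1nI(M_l;U_l^n|\mathsf B_{-l})\le\frac1n\sum_{i=1}^nh(U_{l,i}|\mathsf B_{-l})-\tfrac12\log(2\pi e). \tag{24}$$
Here, if $\sigma(u)$ is the operator-valued density of $(U,\mathsf B)$ and $\sigma=\int\sigma(u)\,du$, then
$$h(U|\mathsf B)=-\int\operatorname{tr}\sigma(u)\big[\log\sigma(u)-\log\sigma\big]\,du.$$
The right side of (24) depends only on the measurements averaged over the messages. By adding local pure ancillas, we may take these averaged measurements to be projective.

*Step 2: a sharper Gaussian bound.* Put $c_l=-(\Sigma^{-1})_{kl}/(\Sigma^{-1})_{kk}$. Fix a time $i$, and let $\mu=\sum_{l\ne k}c_lX_{l,i}$. This is the outcome of an observable $\hat\mu=\sum_x x\Pi_x$ on $\mathsf B=\mathsf B_{-k}$.

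Take $U=\sqrt s\,X_{k,i}+Z$. Let $q(u|x)$ be the density of $\mathcal N(\sqrt s\,x,\,1+sv_k)$, and put
$$\tau(u)=\exp\big(\log\sigma+\log q(u|\hat\mu)\big).$$
If $\sigma$ is singular, use $\sigma+\epsilon I$ and let $\epsilon\to0$ at the end. Nonnegativity of the relative entropy to the normalization of $\tau$ gives
$$h(U|\mathsf B)\le-\mathbb E\log q(U|\mu)+\log\int\operatorname{tr}\tau(u)\,du. \tag{25}$$
By (23),
$$\int\operatorname{tr}\tau(u)\,du\le\sum_{x,x'}p(x,x')\int\sqrt{q(u|x)q(u|x')}\,du=\sum_{x,x'}p(x,x')\,e^{-\kappa(x-x')^2},$$
where
$$p(x,x')=\operatorname{tr}(\sigma^{1/2}\Pi_x\sigma^{1/2}\Pi_{x'}),\qquad\kappa=\frac{s}{8(1+sv_k)}.$$

Because the state is pure, $p$ can be realized by a measurement on $\mathsf B_k$. Compress each $\Pi_{x'}$ to the support of $\sigma$ and transpose it in the Schmidt bases across $\mathsf B_k:\mathsf B_{-k}$. If $\mu'$ is the outcome of this measurement, then $(\mu,\mu')$ has law $p$.

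Now take $i$ uniform on $[n]$. Then $\mathbb E(X_{k,i}-\mu)^2\lesssim v_k$, so $-\mathbb E\log q(U|\mu)\lesssim\frac12\log\big(2\pi e(1+sv_k)\big)$. Combining (24), (25), and Jensen's inequality gives
$$G_k(s)\lesssim\mathsf C(sv_k)+\log\mathbb E\,e^{-\kappa(\mu-\mu')^2}.$$
The hypothesis therefore forces $\mu-\mu'\to0$ in probability.

*Step 3: predicting $X_j$.* Since $c_j\ne0$, we can form
$$\hat X=\frac1{c_j}\Big(\mu'-\sum_{l\ne j,k}c_lX_{l,i}\Big)$$
by measuring $\mathsf B_{-j}$ alone. It satisfies $X_{j,i}-\hat X=(\mu-\mu')/c_j\to0$ in probability.

Fix $\epsilon>0$, and let $\pi_n\to0$ be the probability that $|X_{j,i}-\hat X|>\epsilon$. Apply (24) with $t=1$, then data processing, and then condition on the indicator of this event. With $H_2$ the binary entropy,
$$G_j(1)\le I(X_{j,i};X_{j,i}+Z\mid\hat X,i)\le H_2(\pi_n)+\mathsf C(\epsilon^2)+\pi_n\mathsf C(P_j/\pi_n).$$
The right side tends to $\mathsf C(\epsilon^2)$. Since $\epsilon$ is arbitrary, (11) gives $R_j=0$. $\blacksquare$

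*Proof of Theorem 5.* Suppose that a quantum code sequence attains $\mathcal C_s^{\mathrm{NS}}$, and let $\rho$ be its correlation. We claim that $0<|\rho|<1$, and that $G_k(s)\to\mathsf C(sv_k(\rho))$ for some $k$ and some $s>0$.

In Theorem 1, the first and third cases of the converse give values strictly below capacity. So $0<\rho\le\rho_1$, and every term of (13) attains its bound at $s=\omega(\rho)$.

In Theorem 2, outside very strong interference, the sum bound in (7) at $\rho=0$ is strictly below the sum of the individual bounds. It also has positive slope there, so correlation zero is strictly suboptimal. As before, $0<\rho\le\rho_1$. One of three bounds must then be tight: $R_1+R_2\lesssim G_1(1)+G_2(1)$, the bound (16), or its counterpart for receiver 2. Each contains a term $G_k(s)$ with $s>0$.

In Theorem 3, strict concavity of $B$ forces $\rho=\rho^*\ne0$. Equality in (18) then forces $w_k\to v_k$.

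This proves the claim. Since $\omega(\rho)\ne0$, Proposition 3 with $\Sigma=\Sigma_\rho$ shows that all users other than $k$ have rate zero. The sum rate is then at most $\mathsf C(P_k)$. This is less than the classically achievable $\mathsf C(\sum_lP_l)$, a contradiction. $\blacksquare$

## IV. Conclusion and Discussion

We determined no-signaling capacities for the equal-power Gaussian MAC, the two-user Gaussian MAC, and the two-user Gaussian IC in the regimes of Theorems 2 and 3. In each case, correlated Gaussian inputs are optimal, and an auxiliary observation that makes them conditionally independent gives the matching converse. The same method limits the value of no-signaling or quantum cooperation on a Gaussian MAC to a factor $e$ in power, when the transmitters do not know the i.i.d. fading.

Three questions remain. First, for $K\ge3$ and unequal powers, the optimal correlation need not be removable by a noisy copy of the output, and we have only bounds such as Remark 2. Second, Theorems 2 and 3 leave out part of the parameter range of the IC, including an interval of symmetric cross gains just below one. Third, Theorem 5 gives a strict gap but not the value of the quantum sum capacity. In particular, we do not know the best constant that can replace $e$ in (9) for entanglement alone.

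## References

[1] S.-H. Nam, H.-Y. Park, J. Yun, A. Rai, S.-H. Lee, and J. Bae, "Enhancing sum capacity via quantum and no-signaling cooperation between transmitters," arXiv:2509.08219.

[2] Y. Quek and P. W. Shor, "Quantum and superquantum enhancements to two-sender, two-receiver channels," *Phys. Rev. A*, 2017.

[3] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," *Nature Commun.*, 2020.

[4] A. Seshadri, F. Leditzky, V. Siddhu, and G. Smith, "On the separation of correlation-assisted sum capacities of multiple access channels," *IEEE Trans. Inf. Theory*, 2023.

[5] U. Pereg, C. Deppe, and H. Boche, "The multiple-access channel with entangled transmitters," *IEEE Trans. Inf. Theory*, 2025.

[6] J. Hawellek, A. Mohan, H. Aghaee, and C. Deppe, "The interference channel with entangled transmitters," *Proc. IEEE ISIT*, 2025.

[7] O. Fawzi and P. Fermé, "Multiple-access channel coding with non-signaling correlations," *IEEE Trans. Inf. Theory*, 2024.

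[8] Y. Yao and S. A. Jafar, "The capacity region of the multiple access channel with non-signaling assistance," arXiv:2608.13860.

[9] Y. Yao and S. A. Jafar, "Unlocking exponential and unbounded robust gains in Shannon capacity of classical multiple access channels with causal CSIT via quantum entanglement assistance," arXiv:2606.05412.

[10] P. Noorzad, M. Effros, and M. Langberg, "The unbounded benefit of encoder cooperation for the $k$-user MAC," *IEEE Trans. Inf. Theory*, 2018.

[11] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, 1989.

[12] E. Sula, M. Gastpar, and G. Kramer, "Sum-rate capacity for symmetric Gaussian multiple access channels with feedback," *IEEE Trans. Inf. Theory*, 2020.

[13] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, 2022.

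[14] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, 1980.

[15] X. Shang, G. Kramer, and B. Chen, "A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels," *IEEE Trans. Inf. Theory*, 2009.

[16] A. S. Motahari and A. K. Khandani, "Capacity bounds for the Gaussian interference channel," *IEEE Trans. Inf. Theory*, 2009.

[17] V. S. Annapureddy and V. V. Veeravalli, "Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region," *IEEE Trans. Inf. Theory*, 2009.

[18] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[19] "An exact universal noisy-interference region in reduced parameters for the two-user Gaussian interference channel," arXiv:2612.33640.

[20] F. Hiai and D. Petz, "The Golden–Thompson trace inequality is complemented," *Linear Algebra Appl.*, 1993.
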